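\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\tang}{\tau_{\rm tang}}
\newcommand{\Edir}{E^{\rm dir}}
\newcommand{\reals}{\mathbb R}

\begin{document}

\title[The Tangle Power of a Large Base Graph]
{On the Tangle Power of a Large Base Graph: Sharp Asymptotics for
Almost All Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Friedman and Kohler showed that a random degree $n$ cover of a fixed
regular Ramanujan graph, $B$, violates the Alon bound by a small fixed
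amount with probability of order $n^{-\tau}$, where $\tau$ is the
\emph{tangle power} of $B$. We ask how large this exponent can be for a base
graph with $N$ vertices, and how large it typically is.

For fixed $d\ge3$ we show that every simple $d$-regular graph on $N$ vertices
has tangle power at most
$$
\left(\frac{d(d-1)}{2(d-2)\bigl(1+\sqrt{d-1}\bigr)^2}+o(1)\right)
\frac{N}{(\log_{d-1}N)^2},
$$
and that almost every such graph, and hence almost every Ramanujan one,
attains this bound. We also find the asymptotic number of vertices in the
smallest subgraph of a random $d$-regular graph whose non-backtracking spectral
radius exceeds $\sqrt{d-1}$; it is of order $N\log\log N/(\log N)^2$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $B$ be a $d$-regular Ramanujan graph, and let $\epsilon>0$ be small in terms
of $B$. Friedman and Kohler \cite{FK} proved that a random cover of $B$ of large
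degree $n$ has a new eigenvalue of absolute value greater than
$2\sqrt{d-1}+\epsilon$ with probability of order $n^{-\tang(B)}$. Here
$\tang(B)$ is the least number of edges minus vertices in a graph that immerses
in $B$ and has non-backtracking spectral radius greater than $\sqrt{d-1}$. Such
graphs are called \emph{tangles}. They go back to Friedman's proof of Alon's
conjecture \cite{F}.

The last section of \cite{FK} computes $\tang$ for most bouquets, and shows by a
finiteness argument that $\tang(B)$ tends to infinity with the girth of $B$.
That argument gives no rate. It also says nothing about a typical base graph,
whose girth is bounded. In this article we ask:
\begin{quote}
\emph{Among simple $d$-regular base graphs with $N$ vertices, how large can the
tangle power be, and how large is it for most of them?}
\end{quote}
Since $B$ is itself a tangle, $\tang(B)\le(d-2)N/2$. We show that for fixed $d$
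the two questions have the same answer, namely
$(\kappa_d+o(1))N/(\log_{d-1}N)^2$ for an explicit constant $\kappa_d$. So a
random base graph is asymptotically the best possible, in spite of its short
cycles. In the language of groups, this is the least rank of a subgroup of
$\pi_1(B)$ whose critical exponent is more than half that of $\pi_1(B)$.

Here is an informal explanation of the two logarithms. Take a few balls in $B$,
of radius close to $\log_{d-1}N$ and of total size $\xi N$. They touch one
another in about $\xi^2N$ places. A non-backtracking walk goes from one contact
to the next by moving towards the centre of a ball, turning, and moving out
again. If each step has weight $(d-1)^{-1/2}$, then every possible turning depth
contributes about $\xi$. So the balls form a tangle once $\xi\log N$ exceeds a
constant. Most of our work goes into proving that a random base graph has no
cheaper tangle, whether embedded or merely immersed.

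Let us describe the closest earlier work. The results of Friedman and Kohler
have been refined for a fixed base graph: Chen, Garza-Vargas, Tropp and van
Handel \cite{CGTV} found a staircase of tail exponents over a bouquet, and
Parraud \cite{P} has given tail estimates over general base graphs. These works
do not study how the exponent grows with the base graph. In another direction,
Hsieh, McKenzie, Mohanty and Paredes \cite{HMMP}, extending Kahale \cite{Ka},
bound the non-backtracking spectral radius of subgraphs of bipartite expanders.
In a $d$-regular near-Ramanujan graph, their bound for subgraphs on a small
constant fraction of the vertices is $\sqrt{d-1}+\delta$, with $\delta>0$ small.
It cannot detect tangles, which are defined by the exact threshold. Our results
show that the $\delta$ cannot be removed for sets of linear size in any large
simple regular graph, and they locate the size at which it can be removed in a
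random one. We know of no earlier bound of either kind.

Several of our tools are borrowed. The quadratic form of Section~\ref{se_form}
is the Bethe Hessian, used for subgraphs in \cite{HMMP}. Our radial test
functions are in the tradition of \cite{Ni,Ka}, and we use Stallings' folds
\cite{St} and a theorem of Ab\'ert, Glasner and Vir\'ag \cite{AGV}. The
splitting of a sum into light and heavy terms in Section~\ref{se_lower} is in
the spirit of Kahn and Szemer\'edi \cite{FKS}.

This article is organized as follows. Section~\ref{se_defs} fixes our
terminology, and Section~\ref{se_main} states the theorems.
Section~\ref{se_form} characterizes tangles by a quadratic form, which we use in
Section~\ref{se_upper} to prove the upper bound. Section~\ref{se_random}
contains the two facts about random regular graphs that we need.
Section~\ref{se_structure} uses the first to show that a tangle of least order
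resembles the union of balls described above, and Section~\ref{se_lower} uses
the second to obtain the sharp constant.

\section{Review of the Main Definitions}\label{se_defs}

\subsection{Graphs and Tangles}

We mostly follow the notation of \cite{FK}. A graph $G$ has vertices $V_G$,
edges $E_G$ and directed edges $\Edir_G$; the reverse of a directed edge $e$ is
$\iota e$. The \emph{order} of $G$ is $\ord(G)=\#E_G-\#V_G$. A walk
$e_0,\ldots,e_k$ is \emph{non-backtracking}, or \emph{NB}, if
$e_{i+1}\ne\iota e_i$ for all $i$. The Hashimoto matrix, $H_G$, is the $0$-$1$
matrix indexed by $\Edir_G$ that records the NB walks of length two, and
$\mu_1(G)$ is its spectral radius.

A morphism $G\to G'$ is \emph{\'etale} (an immersion) if it is injective on the
directed edges leaving each vertex. It is then injective on the NB walks from
any one vertex, so $\mu_1(G)\le\mu_1(G')$.

Throughout, $d\ge3$ is fixed, and $B$ is a \emph{simple} $d$-regular graph on
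$N$ vertices. We set
$$
q=d-1,\qquad s=q^{-1/2},\qquad J=\log_qN,\qquad \Lambda=\log_qJ .
$$

\begin{definition}
A \emph{tangle} is a finite connected graph, $\psi$, of maximum degree at most
$d$ with $\mu_1(\psi)>\sqrt q$. The \emph{tangle power}, $\tang(B)$, is the
least order of a tangle that has an \'etale map to $B$.
\end{definition}

A tangle has order at least $1$. In the \emph{permutation model},
$\mathcal C_n(B)$, a degree $n$ cover of $B$ is built from an independent
uniform permutation on each edge. The graphs that occur in this model are
exactly those with an \'etale map to $B$, so our $\tang(B)$ is the tangle power
of $\mathcal C_n(B)$ in the sense of \cite{FK}. We call $B$ \emph{Ramanujan} if
it is connected and its adjacency eigenvalues other than $\pm d$ lie in
$[-2\sqrt q,2\sqrt q]$.

\subsection{Asymptotic Conventions}

All asymptotics are for $N\to\infty$ with $dN$ even, and \emph{with high
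probability} means with probability $1-o(1)$. The letters $c,C$ denote positive
constants that depend only on $d$ and may change from line to line. We write
$a_+=\max(a,0)$.

\section{The Main Theorems in this Article}\label{se_main}

\subsection{Results from Earlier Work}

The first two results are needed only for Corollary~\ref{co_Ram}.

\begin{theorem}[{\cite[Section~3]{FK}}]\label{th_FK}
Let $B$ be Ramanujan. For each sufficiently small $\epsilon>0$, the probability
that $G\in\mathcal C_n(B)$ has a new adjacency eigenvalue of absolute value
greater than $2\sqrt q+\epsilon$ lies, for large $n$, between two positive
constant multiples of $n^{-\tang(B)}$.
\end{theorem}

\begin{theorem}[{\cite[Corollary~1.3]{HMY}}]\label{th_HMY}
The proportion of simple $d$-regular graphs on $N$ vertices that are Ramanujan
is bounded away from zero for large $N$ (it is about $69\%$).
\end{theorem}

\begin{theorem}[{\cite[Theorem~5]{AGV}}]\label{th_AGV}
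A $d$-regular unimodular random graph that is almost surely infinite, with
adjacency operator of norm at most $2\sqrt q$, is almost surely a tree.
\end{theorem}

\subsection{Main Results}

Set
\begin{equation}\label{eq_kappa}
\kappa_d=\frac{d(d-1)}{2(d-2)\bigl(1+\sqrt{d-1}\bigr)^2}
=\frac{ds^2}{2(1-s^2)(1+s)^2}.
\end{equation}
Thus $\kappa_3\approx0.515$, $\kappa_4\approx0.402$, and $\kappa_d<1$ for all
$d\ge3$.

\begin{theorem}\label{th_upper}
Every simple $d$-regular graph, $B$, on $N$ vertices has a subgraph, $\psi$,
that is a tangle and satisfies
$$
\ord(\psi)\le(\kappa_d+o(1))\frac N{J^2},\qquad
\#V_\psi\le(2\kappa_d+o(1))\frac{N\Lambda}{J^2},
$$
where the $o(1)$ depends only on $d$ and $N$.
\end{theorem}

\begin{theorem}\label{th_lower}
Let $B$ be a uniformly random simple $d$-regular graph on $N$ vertices. With
high probability
$$
\tang(B)=(\kappa_d+o(1))\frac N{J^2},
$$
and the least number of vertices in a subgraph of $B$ with $\mu_1>\sqrt q$ is
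$(2\kappa_d+o(1))N\Lambda/J^2$.
\end{theorem}

\begin{corollary}\label{co_Ram}
For all but a $o(1)$ fraction of the simple $d$-regular Ramanujan graphs, $B$,
on $N$ vertices, the exponent in Theorem~\ref{th_FK} is
$(\kappa_d+o(1))N/J^2$. No such graph has an asymptotically larger exponent.
\end{corollary}

\begin{proof}
By Theorem~\ref{th_HMY}, the conclusion of Theorem~\ref{th_lower} still holds
with high probability after we condition on $B$ being Ramanujan. The last claim
is Theorem~\ref{th_upper}.
\end{proof}

The order of the limits matters here: one first fixes $B$, then takes $\epsilon$
small, and then lets $n\to\infty$.

We remark that the Ramanujan property alone does not give the lower bound. When
$\sqrt q$ is a prime power, Kamber and Kaufman \cite[Theorem~1.7]{KK} construct
$d$-regular Ramanujan graphs that contain a $(\sqrt q+1)$-regular subgraph on
$O(\sqrt N)$ vertices. A component of this subgraph has $\mu_1=\sqrt q$. Leave
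the component along a new edge, and follow an NB walk until it reaches the
component or meets itself. Adding this walk raises the order by one and strictly
increases $\mu_1$, so these graphs have $\tang=O(\sqrt N)$.

\section{Tangles and a Quadratic Form}\label{se_form}

For a finite graph $G$, with adjacency matrix $A$ and degree matrix $D$, let
$Q_G$ be the quadratic form of $I-sA+s^2(D-I)$. Explicitly,
$$
Q_G(f)=(1-s^2)\sum_{v\in V_G}f(v)^2+\sum_{uv\in E_G}\beta\bigl(f(u),f(v)\bigr),
$$
where $\beta(a,b)=s^2(a^2+b^2)-2sab$. We will often combine the term of a vertex
with that of one edge at the vertex, by means of
\begin{equation}\label{eq_square}
(1-s^2)b^2+\beta(a,b)=(b-sa)^2.
\end{equation}

\begin{lemma}\label{le_criterion}
If $G$ has maximum degree at most $d$, then $\mu_1(G)>\sqrt q$ if and only if
$Q_G$ takes a negative value.
\end{lemma}

\begin{proof}
We may assume that $G$ is connected and has an edge. Let
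$K(t)=I-tA+t^2(D-I)$. The Ihara--Bass formula \cite{Ba} says that
$\det(I-tH_G)=(1-t^2)^{\ord(G)}\det K(t)$. If $K(s)$ has a negative eigenvalue
then, since $K(0)=I$, some $K(t)$ with $0<t<s$ is singular. Hence
$\mu_1(G)\ge1/t>\sqrt q$.

Conversely, suppose that $t_0=1/\mu_1(G)<s$, and let $f$ be a unit vector in the
kernel of $K(t_0)$. Then
$$
\langle K(t)f,f\rangle=(1-t/t_0)(1-a\,t_0t),\qquad
a=\langle(D-I)f,f\rangle\le q,
$$
and this is negative at $t=s$.
\end{proof}

\begin{lemma}\label{le_harnack}
On any simple tangle, $\psi$, there is a positive function, $f$, with
$Q_\psi(f)<0$ and $f(v)\ge sf(u)$ for all adjacent $u,v$.
\end{lemma}

\begin{proof}
Let $f$ minimize $Q_\psi$ over $[0,1]^{V_\psi}$. Replacing a function by its
absolute value does not increase $Q_\psi$, so $Q_\psi(f)<0$. Suppose that
$f(v)<sf(u)$ for some adjacent $u,v$, and choose such a pair with $f(v)$ least.
Then $f(v)<1$, so
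$$
0\le\frac12\frac{\partial Q_\psi}{\partial f(v)}
=\bigl(f(v)-sf(u)\bigr)-s\sum_{u'\sim v,\ u'\ne u}\bigl(f(u')-sf(v)\bigr).
$$
Hence $f(u')<sf(v)$ for some neighbour $u'$ of $v$, contrary to our choice.
Positivity now follows since $\psi$ is connected and $f\neq0$.
\end{proof}

The next lemma lets us treat a tangle of least order as if it were a subgraph of
$B$.

\begin{lemma}\label{le_fold}
Let $\pi\colon\psi\to B$ be \'etale, where $\psi$ is a tangle of order
$\tang(B)$. Then $\ord(Y)\le\ord(\pi(Y))$ for every subgraph $Y\subset\psi$.
\end{lemma}

\begin{proof}
In $\psi$, identify those vertices of $Y$, and those edges of $Y$, that have the
same image in $B$. The result is a connected graph of order
$\ord(\psi)-\ord(Y)+\ord(\pi(Y))$ that maps to $B$. As long as two directed
edges have the same tail and the same image, fold them together \cite{St}. A
fold removes one edge and at most one vertex, so it does not increase the order.
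We end with a factorization $\psi\to\psi'\to B$ of $\pi$ whose second map is
\'etale. The first map is \'etale because $\pi$ is, so $\psi'$ is a tangle.
Hence $\ord(\psi')\ge\ord(\psi)$, which gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{th_upper}}\label{se_upper}

It suffices to prove the theorem along an arbitrary sequence of graphs $B$ with
$N\to\infty$. We may assume that
\begin{equation}\label{eq_no_small}
\text{no subgraph of $B$ with at most $N/J^3$ vertices is a tangle,}
\end{equation}
since such a subgraph would satisfy both bounds.

\subsection{Most Balls Are Almost Trees}

\begin{lemma}\label{le_balls}
Assume \eqref{eq_no_small}, and let $R'\to\infty$ be an integer with
$R'\le J-4\Lambda$. Consider the NB walks of length at most $R'$ from a
uniformly random vertex $o$. The expected number of them that share their
endpoint with another such walk is $o(q^{R'})$.
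\end{lemma}

\begin{proof}
Let $N_i$ be the number of vertices at distance $i$ from $o$, and set
$\theta_i=N_i/(dq^{i-1})$, so that $1=\theta_1\ge\theta_2\ge\cdots$. The number
of walks in question is at most twice the number of walks minus twice the number
of endpoints, and hence at most $Cq^{R'}(1-\theta_{R'})$. So we must show that
$\theta_{R'}\to1$ in probability.

First fix $j$. Let $G$ be a subsequential Benjamini--Schramm limit of the graphs
$B$. By \eqref{eq_no_small} and Lemma~\ref{le_criterion}, almost surely
$Q_Y\ge0$ for each finite subgraph $Y\subset G$. Given a finitely supported $f$,
let $Y$ contain all edges that meet its support. Then
$0\le Q_Y(f)=2\|f\|^2-s\langle A_Gf,f\rangle$. Thus $\|A_G\|\le2\sqrt q<d$, so
$G$ is infinite, and it is a tree by Theorem~\ref{th_AGV}. Hence
$\theta_{j+1}=1$ with high probability.

Next take a breadth-first spanning tree of the ball of radius $R'$ about $o$.
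Let $Y$ be this tree together with those other edges of the ball whose ends both
have depth at least $j$. At depth $i$ set $f=\min(i+1,j+1)s^i$. By
\eqref{eq_square}, the vertices and tree edges contribute at most
$1+\sum_{i=1}^jN_iq^{-i}\le2(j+1)$ to $Q_Y(f)$. Since $\beta(1,1)$ and
$\beta(1,s)$ are negative, a non-tree edge of $Y$ with an end at depth $i$
contributes at most $-c(j+1)^2q^{-i}$. For $j<i<R'$ there are
$qN_i-N_{i+1}=dq^i(\theta_i-\theta_{i+1})$ ends of non-tree edges at depth $i$.
As $Y$ has $O(N/J^4)$ vertices, \eqref{eq_no_small} gives
$$
0\le Q_Y(f)\le2(j+1)-c(j+1)^2(\theta_{j+1}-\theta_{R'}).
$$
So $\theta_{R'}\ge\theta_{j+1}-C/j$, and $j$ was arbitrary.
\end{proof}

\subsection{Links}

Fix $\epsilon\in(0,1/2)$ and an integer $k$ that is large in terms of
$\epsilon$. For the rest of this section, implied constants may depend on $k$
unless we say otherwise. Set
$$
R=\lfloor J-5\Lambda\rfloor,\qquad
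K=\left\lceil\frac{(1+\epsilon)N}{(1+s)R\,q^{R+k}}\right\rceil=\Theta(J^4),
$$
and choose $o_1,\ldots,o_K\in V_B$ independently and uniformly. A \emph{ray} is
an index $a$ together with an NB walk of length at most $R+2k$ from $o_a$. For
$k<r\le2k$, a \emph{link of span $r$} is a pair of indices $a<a'$ together with
an NB walk
$$
o_a=z_{-R},\ldots,z_0,\ldots,z_r,\ldots,z_{r+R}=o_{a'} .
$$
Its \emph{middle} is $z_0,\ldots,z_r$. Each vertex of the middle is the endpoint
of two rays that run along the link, one from each end. We call the link
\emph{clean} if no other ray ends in its middle. The two rays determine the
link, so the middles of clean links are pairwise vertex disjoint paths.

The expected number of links of span $r$ is
$$
\binom K2\frac{dq^{2R+r-1}}N=\Theta(N/J^2).
$$
The proportion of this expectation due to unclean links is the probability of
being unclean when the walk is uniform, $o_a$ and $o_{a'}$ are its ends, and the
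other $o_i$ are independent. A ray with a third index ends in the middle with
probability $O(Kq^R/N)=O(1/J)$. An extra ray with index $a$ or $a'$ does so with
probability $o(1)$, by Lemma~\ref{le_balls} with $R'=R+2k$. So the proportion is
$o(1)$.

If we move one $o_a$, then each clean link that is created or destroyed has a
middle vertex within distance $R+2k$ of the old or the new position. Since
middles are disjoint, the number of clean links of span $r$ changes by $O(q^R)$.
By the Efron--Stein inequality its variance is $O(Kq^{2R})=O(N^2/J^6)$.
Chebyshev's inequality now shows that we can fix $o_1,\ldots,o_K$ and select,
for each $r\in(k,2k]$, exactly
$$
X_r=\left\lfloor(1-\epsilon^2)\frac{K^2dq^{2R+r-1}}{2N}\right\rfloor
$$
clean links of span $r$. Let $Y\subset B$ be their union.

\subsection{The Test Function}

In a clean link, $z_{-R},\ldots,z_0$ is the unique shortest walk from the set
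$\{o_1,\ldots,o_K\}$ to $z_0$. The same holds at the other end, and the interior
vertices of the middle have distance more than $R$ from this set. Therefore $Y$
consists of a forest of depth $R$, rooted at some of the $o_a$, together with
$X=\sum_rX_r$ disjoint paths joining vertices of depth $R$.

At depth $i$ in the forest, set $f=(i+1)s^i$. By \eqref{eq_square}, the vertices
and edges of the forest contribute at most $K(1+Rd/q)$ to $Q_Y(f)$. On a middle
of span $r$ set
$$
f(z_i)=(R+1)s^R\,\frac{s^i+s^{r-i}}{1+s^r}.
$$
At interior vertices we have $(1+s^2)f(z_i)=sf(z_{i-1})+sf(z_{i+1})$. So the
edges and interior vertices of this middle contribute
$$
2f(z_0)\bigl(s^2f(z_0)-sf(z_1)\bigr)=-2(1-s^2)(R+1)^2q^{-R}\frac{s^r}{1+s^r}.
$$
Summing over all middles gives
$$
-(1-\epsilon^2)\bigl(1+O(s^k)+o(1)\bigr)\,
\frac{(1+s)RKq^{R+k}}N\cdot\frac{KRd}q ,
$$
where the constant in $O(s^k)$ depends only on $d$. The first fraction is at
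least $1+\epsilon$, and $(1-\epsilon^2)(1+\epsilon)>1$. Hence $Q_Y(f)<0$ for
large $k$ and $N$, and some component, $\psi$, of $Y$ is a tangle. By
\eqref{eq_kappa},
$$
\ord(\psi)\le X\le\frac{K^2d\,q^{2R+2k-1}}{2N(1-s^2)}
=\bigl((1+\epsilon)^2\kappa_d+o(1)\bigr)\frac N{J^2}.
$$
At depth $R-i$ the forest has at most $2X$ vertices, and also at most
$O(Kq^{R-i})=O(Nq^{-i}/J)$ vertices. Using the first bound for $i\le\Lambda$ and
the second for $i>\Lambda$, we get $\#V_\psi\le2X\Lambda+O(N/J^2)$. Since
$\epsilon$ was arbitrary, Theorem~\ref{th_upper} follows.\qed

\section{Two Counting Lemmas for Random Base Graphs}\label{se_random}

We prove both lemmas in the configuration model. There the $dN$ directed edges
and their tails are given in advance, $\iota$ is a uniformly random perfect
matching on them, and the head of $e$ is the tail of $\iota e$. The graph is
simple with probability bounded away from zero, and is then uniform \cite{Bo}.
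So both lemmas also hold for a uniformly random simple $d$-regular graph.

\subsection{Subgraphs of Given Order}

\begin{lemma}\label{le_sparse}
There is a $\delta=o(1)$ such that with high probability, for all integers
$1\le y\le N/J^2$, each subgraph of $B$ of order at least $y$ has at least
$(1-\delta)y\log_q(N/y)$ vertices.
\end{lemma}

\begin{proof}
It suffices to prove this for each fixed $\delta>0$. Set
$\Gamma=\log_q(N/y)\ge2\Lambda$. A minimal subgraph of order at least $y$ has
order exactly $y$, has minimum degree at least two, and has no component that is
a cycle. Say that it has $v\le(1-\delta)y\Gamma$ vertices, $k$ of them of degree
at least three. Then $k\le2y$, and the subgraph consists of $k+y$ paths joining
these $k$ vertices.

We specify the subgraph by choosing the $k$ vertices, the directed edges used at
them, the pairing of these directed edges into paths, the lengths of the paths,
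and the remaining vertices with their directed edges. So the expected number of
such subgraphs is at most
$$
\frac{N^k}{k!}\,2^{dk}\,(6y)^{k+y}\binom{v+y}{k+y}(Ndq)^{v-k}
(dN-2v-2y)^{-v-y}.
$$
Since $y^k/k!\le e^y$ and $y\Gamma=o(N)$, this is at most
$$
(C\Gamma^3y/N)^y\bigl((1+o(1))q\bigr)^v\le(C\Gamma^3q^{-\delta\Gamma/2})^y .
$$
The sum over $k$ and $v$ is at most $(C\Gamma^4q^{-\delta\Gamma/2})^y$. As
$\Gamma\ge2\Lambda\to\infty$, the sum over $y$ is $o(1)$.
\end{proof}

\subsection{Walks Between Weighted Edges}

Set $\rho=q^{1/(2\lceil J\rceil)}$, so that $\rho=1+O(1/J)$ and $s$ is an
integer power of $\rho$.

\begin{definition}
A function $\omega\colon\Edir_B\to\reals_{\ge0}$ is \emph{admissible} if
\begin{enumerate}
\item its support has at most $N/J^{2.3}$ elements;
\item its nonzero values are integer powers of $\rho$ whose squares lie in
$[J^2/N,J^5/N]$; and
\item its \emph{mass}, $M=\sum_e\omega(e)^2$, is at most $2J$.
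\end{enumerate}
The \emph{value} of an NB walk $e_0,\ldots,e_k$ is
$\omega(e_0)\omega(\iota e_k)s^k$. For $\lambda>0$ we set
$$
S_{e,e'}(\lambda)=\sum_{k\ge0:\ \omega(e)\omega(e')s^k\ge\lambda}q^k,
\qquad
S(\lambda)=\frac1{2dN}\sum_{e,e'}S_{e,e'}(\lambda).
$$
\end{definition}

\begin{lemma}\label{le_walks}
With high probability, for all admissible $\omega$ and all
$\lambda\ge J^{1.9}/N$, any subgraph of $B$ that is a union of NB walks of value
at least $\lambda$ has order at most
$$
(1+o(1))S(\lambda)+2N/J^{2.1}.
$$
\end{lemma}

\begin{proof}
Nonzero values of walks are powers of $\rho$, so we may take $\lambda$ to be a
power of $\rho$ that is at most $J^5/N$. This leaves
$\exp(O(N\Lambda/J^{2.3}))$ pairs $(\omega,\lambda)$. Fix one of them, and let
$V_0$ be the set of tails of the support of $\omega$.

\emph{Step 1: the exploration.} For each $e$ in the support of $\omega$, take an
infinite rooted $q$-ary tree. Label its root by $e$, and give each node $\nu$ of
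depth $i$ the value $\val(\nu)=\omega(e)s^i$. Order all nodes by decreasing
value, breaking ties first by a fixed order on the trees and then in any fixed
way. Call this order $\prec$.

We visit, in order, the nodes of value at least $\sqrt\lambda$. There are at
most $2M/\lambda=o(N)$ of them. If a node has no label, or has the label of an
earlier node, we do nothing. Otherwise let $e$ be its label. We expose $\iota e$
if it is not yet known, and we label the children of the node by the $q$
directed edges other than $\iota e$ that leave the head of $e$.

Let $\phi(e)$ be the maximum of $\omega(e_0)s^i$ over NB walks
$e_0,\ldots,e_i=e$. A node labelled $e$ has value at most $\phi(e)$. If
$\phi(e)\ge\sqrt\lambda$, then induction along an optimal walk shows that some
node of value $\phi(e)$ is labelled $e$. Call an edge $\{e,\iota e\}$
\emph{relevant} if $\phi(e)\phi(\iota e)\ge\lambda$. All relevant edges get
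exposed, and every edge of a walk of value at least $\lambda$ is relevant.

\emph{Step 2: collisions.} Suppose that $\iota e$ is newly exposed at the node
$\nu$, with label $e$; then $\val(\nu)=\phi(e)$. Call this edge a
\emph{collision} if the head, $v$, of $e$ lies in $V_0$ or on an edge exposed
earlier. The other exposed edges each reach a new vertex, so they form a forest.
Hence the order that we wish to bound is at most the number of relevant
collisions. At most $d\,\#V_0$ collisions have $v\in V_0$.

Consider a relevant collision with $v\notin V_0$, and let $\nu'$ be the first
node whose label has head $v$. No directed edge leaving $v$ is a label before
$\nu'$ is visited. It follows that $\nu'\prec\nu$ and that $\iota e$ is the
label of a child, $\nu''$, of $\nu'$. Also $\nu\prec\nu''$, or else the edge
would already have been exposed. Finally, $\val(\nu')$ is the largest value of
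$\phi$ on a directed edge with head $v$, and $\omega(\iota e)=0$; so
$\phi(\iota e)\le s\val(\nu')=\val(\nu'')$. Thus $\iota e$ is the label of a
node $\nu''$ with
\begin{equation}\label{eq_pair}
{\rm parent}(\nu'')\prec\nu\prec\nu'',\qquad\val(\nu)\val(\nu'')\ge\lambda .
\end{equation}
Let $X$ be the number of steps at which the newly exposed $\iota e$ is the label
of such a node. These labels are known before $\nu$ is visited. So, given the
past, the step $\nu$ counts towards $X$ with probability at most $(1+o(1))/(dN)$
times the number of $\nu''$ that satisfy \eqref{eq_pair}. That number is not
random.

\emph{Step 3: the number of pairs.} Consider the trees of two directed edges
$e\ne e'$. Write $(e,i)$ for any node of depth $i$ in the first, and similarly
for the second. If $(e,i)$ and $(e',j)$ satisfy \eqref{eq_pair} in either order,
then the parent of each, if it has one, precedes the other. Given $k=i+j$, this
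is possible for at most one $i$. Indeed, two solutions $(i,j)$ and $(i',j')$
with $i<i'$ would give
$$
(e,i)\preceq(e,i'-1)\prec(e',j')\preceq(e',j-1)\prec(e,i).
$$
So these two trees contribute at most $S_{e,e'}(\lambda)$ pairs in all.

If $\nu$ and $\nu''$ lie in the same tree, then the depth of $\nu''$ exceeds
that of $\nu$ by $0$ or $1$. So the tree of $e$ contributes at most
$S_{e,e}(\lambda)\le2\omega(e)^4/\lambda^2$ pairs, and the sum of this over $e$
is $O(NJ^3)$. Hence the conditional probabilities in Step~2 sum to at most a
non-random quantity $\mu=(1+o(1))S(\lambda)+O(J^3)$.

It follows that $\mathbb E[(1+\theta)^X]\le e^{\theta\mu}$ for $\theta>0$, and
so
$$
\Prob\bigl[X\ge(1+\theta)\mu+T\bigr]\le(1+\theta)^{-T}.
$$
Take $\theta=1/\Lambda$ and $T=N/J^{2.1}$. The right-hand side is then at most
$\exp(-cN/(\Lambda J^{2.1}))$, which is small enough for the union bound over
$(\omega,\lambda)$.
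\end{proof}

We will use $S$ through the following estimate.

\begin{lemma}\label{le_integral}
Let $\gamma=\frac{1+s}{4(1-s)}$. For all $\lambda_0>0$ we have
$$
\int_{\lambda_0}^\infty S(\lambda)\,d\lambda\le\frac{\gamma M^2}{2dN\lambda_0}.
$$
\end{lemma}

\begin{proof}
Set $z_k=\omega(e)\omega(e')s^k/\lambda_0$. Then
$$
\int_{\lambda_0}^\infty S_{e,e'}(\lambda)\,d\lambda
=\lambda_0\sum_kq^k(z_k-1)_+
=\frac{\omega(e)^2\omega(e')^2}{\lambda_0}\sum_{k:\,z_k>1}(z_k^{-1}-z_k^{-2}).
$$
If the last sum is nonempty and $z$ is the least $z_k>1$, then the sum is at
most
$$
\frac1{(1-s)z}-\frac1{(1-s^2)z^2}\le\frac{1-s^2}{4(1-s)^2}=\gamma.\qedhere
$$
\end{proof}

\section{The Structure of a Tangle of Least Order}\label{se_structure}

In this section and the next, $B$ is a simple graph that satisfies the
conclusions of Lemmas~\ref{le_sparse} and~\ref{le_walks}. No further randomness
is used. Let $\pi\colon\psi\to B$ be \'etale, where $\psi$ is a tangle of order
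$x=\tang(B)$; note that $\psi$ is simple. Our goal is to show that
$x\ge(\kappa_d-o(1))N/J^2$. Since $\kappa_d<1$, we may assume that
\begin{equation}\label{eq_x}
x\le N/J^2 .
\end{equation}

\subsection{Parents and Chords}

Take $f$ as in Lemma~\ref{le_harnack}, and give the edge $uv$ the \emph{weight}
$w(uv)=\min(f(u),f(v))^2$. Go through the edges of $\psi$ in order of decreasing
weight, and keep an edge unless this would create a component of kept edges with
more than one cycle. (This is the greedy algorithm for the bicircular matroid.)
The rejected edges are called \emph{chords}. At the moment when a chord is
rejected, each of its endpoints lies in a component that already contains a
cycle.

Since $\psi$ is connected and is not a tree, each final component has exactly
one cycle. So there are exactly $x$ chords. Direct each cycle cyclically, and
direct the other kept edges towards the cycles. Each vertex $v$ then has one
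outgoing edge, which leads to its \emph{parent}, $p(v)$, and $v$ has at most $q$
children. The \emph{ancestors} of $v$ are $v,p(v),p^2(v),\ldots$. By the
previous paragraph,
\begin{equation}\label{eq_anc}
f(v)^2\ge w(e)\quad\text{if $v$ is an ancestor of an endpoint of the chord $e$.}
\end{equation}

Scale $f$ so that the weights of the chords sum to $1$, and set
$$
\eta(v)=f(v)-sf(p(v))\ge0 .
$$
By \eqref{eq_square},
\begin{equation}\label{eq_Q}
0>Q_\psi(f)=\sum_v\eta(v)^2+\sum_{\text{chords }uv}\beta\bigl(f(u),f(v)\bigr),
\qquad\beta\bigl(f(u),f(v)\bigr)\ge-w(uv).
\end{equation}
In particular
\begin{equation}\label{eq_energy}
\sum_v\eta(v)^2\le1 .
\end{equation}
Call a chord \emph{heavy} if its weight is at least $1/N$. By \eqref{eq_x}, the
total weight, $W$, of the heavy chords is at least $1-J^{-2}$. Let $U$ be the
set of all ancestors of endpoints of heavy chords. It is closed under $p$, and
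$f^2\ge1/N$ on $U$.

\subsection{A Hardy Inequality}

For $Y\subset U$, let $\ch_Y(v)$ be the number of children of $v$ in $Y$, and
set
$$
\Phi(Y)=\sum_{v\in Y}\Bigl(1-\frac{\ch_Y(v)}q\Bigr)f(v)^2,\qquad m=\Phi(U).
$$
For a function $g$ on $U$ we write
$\|g\|_*^2=\sum_{v\in U}(1-\ch_U(v)/q)g(v)^2$. This defines a seminorm, and
$m=\|f\|_*^2$. For $\xi\colon U\to\reals_{\ge0}$ let
$\widehat\xi(v)=\sum_{i\ge0}s^i\xi(p^i(v))$. Thus $f=\widehat\eta$ on $U$.

\begin{lemma}\label{le_hardy}
For any positive integer $L$,
$$
\|\widehat\xi\,\|_*\le\sqrt L\,\|\xi\|_2+4s^L(\#U)^{1/2}\|\xi\|_\infty .
$$
\end{lemma}

\begin{proof}
The terms of $\widehat\xi(v)$ with $i\ge L$ sum to at most
$4s^L\|\xi\|_\infty$. By Cauchy--Schwarz, the square of the sum of the other
terms is at most $L\sum_{i<L}q^{-i}\xi(p^i(v))^2$. Fix $u\in U$, and let $k_i$
be the number of $v\in U$ with $p^i(v)=u$. The total coefficient of $L\xi(u)^2$
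in the squared seminorm is then
$\sum_{i<L}(k_iq^{-i}-k_{i+1}q^{-i-1})\le k_0=1$.
\end{proof}

For $t>0$ let $U_t=\{v\in U: f(v)^2\ge t\}$.

\begin{lemma}\label{le_levels}
We have $m\le(1+o(1))J$. For all $t>0$ we have $\Phi(U_t)\le m+C$ and
$\#U_t\le3J/t$. In particular $\#U\le3JN$.
\end{lemma}

\begin{proof}
For any $Y\subset U$,
$$
\Phi(Y)=\sum_{v\in Y}\bigl(f(v)^2-s^2f(p(v))^2\bigr)
+s^2\sum_{v\in Y,\ p(v)\notin Y}f(p(v))^2 .
$$
The terms of the first sum are non-negative, and for $Y=U$ they sum to $m$. If
$v\in U_t$ and $p(v)\notin U_t$, then $\eta(v)\ge(1-s)f(p(v))$. So
\eqref{eq_energy} gives $\Phi(U_t)\le m+C$. On the other hand
$\Phi(U_t)\ge t(1-1/q)\#U_t$, and hence $\#U_t\le2(m+C)/t$. In particular
$\#U\le2(m+C)N$. Lemma~\ref{le_hardy}, with $\xi=\eta$ and
$L=\lceil J+2\Lambda\rceil$, now gives $\sqrt m\le\sqrt L+C\sqrt{m+C}/J$. Thus
$m\le(1+o(1))J$, and the rest follows.
\end{proof}

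\subsection{Private Paths}

An \emph{end} is a heavy chord together with one of its two endpoints; its
weight, $w$, is that of the chord. List the ends in order of decreasing weight.
For an end at the vertex $u$, write $u_i=p^i(u)$. Let $\ell\ge0$ be the first
index for which $u_\ell$ either repeats some $u_i$ with $i<\ell$ or is an
ancestor of an earlier end. We call $u_0,\ldots,u_{\ell-1}$ the \emph{private
path} of the end. Private paths are disjoint, and those of the ends of weight at
least $t$ partition the set of ancestors of these ends.

Define $\zeta(v)\ge0$ by $f(p(v))^2=q^{1-\zeta(v)}f(v)^2$, and define the
\emph{defect} of an end to be $\Delta=\sum_{i<\ell}\zeta(u_i)$. Then
\begin{equation}\label{eq_growth}
wq^{i-\Delta}\le f(u_i)^2\le wq^{i+1}\qquad(0\le i\le\ell).
\end{equation}

\begin{lemma}\label{le_defect}
We have $\sum_{\rm ends}w\Delta\le C$.
\end{lemma}

\begin{proof}
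Since $f(p(v))\ge sf(v)$, we have
$$
q^{\zeta(v)/2}=1+\frac{\eta(v)}{sf(p(v))}\le1+q\,\frac{\eta(v)}{f(v)},
$$
and so $\zeta(v)\le C\eta(v)/f(v)$. Fix an end. Set $r_i=w/f(u_i)^2$, which is
at most $1$ by \eqref{eq_anc}, and set $E=\sum_{i<\ell}\eta(u_i)^2$. Then
$\zeta(u_i)\le C(\eta(u_i)^2/w+r_i)$.

If $\zeta(u_i)\le1/2$, then $r_{i+1}\le sr_i$. Otherwise
$\eta(u_i)^2\ge cf(u_i)^2\ge cw$, and this happens for at most $CE/w$ indices
$i<\ell$. Hence $\sum_{i<\ell}r_i\le C(1+E/w)$, and so $w\Delta\le C(w+E)$. Now
sum over the ends, using \eqref{eq_energy} and the disjointness of the private
paths.
\end{proof}

Set $h=\lceil\Lambda/2\rceil$. Call a chord \emph{good} if
$J^{1.95}/N\le w\le J^{2.05}/N$ and both of its ends have $\ell\ge h$ and
$\Delta\le\Lambda/20$. The next lemma is the main point of this section. In its
proof, Lemma~\ref{le_sparse} forces the private paths to have average length at
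least about $\Lambda$, while Lemma~\ref{le_levels} leaves no room for them to be
much longer.

\begin{lemma}\label{le_good}
The chords that are not good have total weight $o(1)$.
\end{lemma}

\begin{proof}
For $t>0$ let $x_t$ be the number of heavy chords of weight at least $t$, and
set
$$
y=y(t)=\log_q(tN/J^2),\qquad I=\int_0^\infty x_t\,y_+\,dt .
$$
We have $\int x_t\,dt=W$ and $x_t\le\min(N/J^2,1/t)$. Therefore
\begin{equation}\label{eq_xt}
\log_q(N/x_t)\ge2\Lambda+y_+,\qquad\int x_t\,|y|\,dt\le I+C.
\end{equation}
All sums below are over ends.

Take the $x_t$ heavy chords of weight at least $t$, all ancestors of their
endpoints, and the edges from these ancestors to their parents. This is a
subgraph of $\psi$ of order $x_t$ with $\sum_{w\ge t}\ell$ vertices. By
Lemma~\ref{le_fold} its image in $B$ has order at least $x_t$, and the image has
no more vertices. So Lemma~\ref{le_sparse} and \eqref{eq_xt} give
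$\sum_{w\ge t}\ell\ge(1-\delta)x_t(2\Lambda+y_+)$. Integrating over $t$, and
using $\sum w=2W\le2$, we obtain
\begin{equation}\label{eq_long}
\sum w(\ell-\Lambda)\ge(1-\delta)I-2\delta\Lambda .
\end{equation}

For a bound in the other direction, let $r=\Lambda+|y|/4$. If an end has
$w\ge t$ and $\Delta+r\le i<\ell$, then $u_i\in U_{tq^r}$ by \eqref{eq_growth}.
These vertices are all distinct, so by Lemma~\ref{le_levels},
$$
\sum_{w\ge t}(\ell-\Delta-r-1)_+\le\frac{3J}{tq^r}=\frac{3q^{-|y|/4}}t .
$$
The right-hand side has bounded integral over $t>0$. Moreover
$$
(\ell-\Lambda)_+\le(\ell-\Delta-r-1)_++\Delta+1+|y|/4 .
$$
Sum this over the $2x_t$ ends with $w\ge t$, and integrate. By
Lemma~\ref{le_defect} and \eqref{eq_xt} we get
\begin{equation}\label{eq_short}
\sum w(\ell-\Lambda)_+\le I/2+C .
\end{equation}
Subtracting \eqref{eq_long} from \eqref{eq_short} gives, for large $N$,
$$
\sum w(\Lambda-\ell)_++I/4\le C+2\delta\Lambda=o(\Lambda).
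$$

Hence the ends with $\ell<h$ have total weight $o(1)$. A chord with
$w>J^{2.05}/N$ contributes at least $(w/2)(\Lambda/20-1)$ to $I$, so these
chords also have total weight $o(1)$. So do the chords with $w<J^{1.95}/N$, by
\eqref{eq_x}, and the ends with $\Delta>\Lambda/20$, by Lemma~\ref{le_defect}.
\end{proof}

\section{Proof of Theorem~\ref{th_lower}}\label{se_lower}

We keep the notation of Section~\ref{se_structure}. For a good chord $e=uu'$ set
$$
a=s^hf(u_h),\qquad a'=s^hf(u'_h),\qquad z(e)=s^2aa',
$$
and let $Z$ be the sum of $z(e)$ over the good chords. If $\Delta,\Delta'$ are
the defects of the two ends of $e$, then \eqref{eq_growth} gives
\begin{equation}\label{eq_z}
s^2w(e)\,q^{-(\Delta+\Delta')/2}\le z(e)\le w(e),
\end{equation}
and, at either end,
\begin{equation}\label{eq_window}
f(u_h)^2\ge J^{2.4}/N,\qquad f(u_i)^2\le CJ^{2.55}/N\quad(0\le i\le h).
\end{equation}
By Lemmas~\ref{le_defect} and~\ref{le_good}, the good chords for which
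$\Delta+\Delta'$ is below a suitable constant have total weight at least $1/2$.
Hence
\begin{equation}\label{eq_Z}
c\le Z\le1 .
\end{equation}
We will bound $m$ in terms of $Z$, and then $Z$ in terms of $m$.

\subsection{The Contribution of a Good Chord}

\begin{lemma}\label{le_m}
We have $m\le2(1-s^2)s^{-1}JZ+o(J)$.
\end{lemma}

\begin{proof}
Let $U''$ be the union of the segments $u_0,\ldots,u_{h-1}$ over the ends of
good chords. These segments lie in private paths, so they are disjoint. On $U$
write $\eta=\eta'+\eta''$, where $\eta''$ is $\eta$ on $U''$ and zero elsewhere.

Let $uu'$ be a good chord. Since $f(u)-a=\sum_{i<h}s^i\eta(u_i)$, the
Cauchy--Schwarz inequality gives
$\sum_{i<h}\eta(u_i)^2\ge(1-s^2)(f(u)-a)^2$, and similarly at $u'$. Write
$f(u)=a+sa'+b$ and $f(u')=a'+sa+b'$. Expanding, we find that
\begin{multline*}
(1-s^2)\bigl((f(u)-a)^2+(f(u')-a')^2\bigr)+\beta\bigl(f(u),f(u')\bigr)\\
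=-2s(1-s^2)aa'+(b^2+b'^2-2sbb')\ge-2s(1-s^2)aa' .
\end{multline*}
We use this in \eqref{eq_Q} for the good chords, and we use $\beta\ge-w$ for the
others. By Lemma~\ref{le_good},
\begin{equation}\label{eq_etaprime}
\|\eta'\|_2^2\le2(1-s^2)s^{-1}Z+o(1).
\end{equation}

Now apply Lemma~\ref{le_hardy} twice, recalling that $\#U\le3JN$. With
$L=\lceil J+2\Lambda\rceil$ it gives
$\|\widehat{\eta'}\|_*\le\sqrt L\,\|\eta'\|_2+o(1)$. By \eqref{eq_window} we
have $\|\eta''\|_\infty^2\le CJ^{2.55}/N$, so with $L=\lceil4\Lambda\rceil$ it
gives $\|\widehat{\eta''}\|_*=O(\sqrt\Lambda)$. As
$f=\widehat{\eta'}+\widehat{\eta''}$ and $\|\eta'\|_2\le1$, we conclude that
$m\le J\|\eta'\|_2^2+o(J)$. Together with \eqref{eq_etaprime}, this proves the
lemma.
\end{proof}

\subsection{Counting the Good Chords}

\begin{lemma}\label{le_Z}
We have $Z\le m\sqrt{2\gamma x/(dN)}+o(1)$.
\end{lemma}

\begin{proof}
We extend each good chord to a walk between a small set of weighted edges, and
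apply Lemma~\ref{le_walks}. Set $t_1=J^4/N$. Call $v\in U$ \emph{special} if
$f(v)^2\ge J^{2.4}/N$ and $\eta(v)>f(v)/\Lambda^2$. By \eqref{eq_energy}, the
sum of $f^2$ over the special vertices is at most $\Lambda^4$. So there are at
most $N\Lambda^4/J^{2.4}$ of them.

Given an end of a good chord, let $j\ge h$ be the first index for which $u_j$ is
special or lies in $U_{t_1}$. By \eqref{eq_window} and induction, for
$h\le i<j$ we have $f(u_i)^2\ge J^{2.4}/N$ and
$$
f(u_{i+1})\ge\sqrt q\,(1-\Lambda^{-2})f(u_i).
$$
Hence $j$ exists, $j-h=O(\Lambda)$, and for some constant $C_1$,
\begin{equation}\label{eq_a}
a\le(1+C_1/\Lambda)\,s^jf(u_j).
\end{equation}
Call the directed edge from $u_j$ to $u_{j-1}$ a \emph{source}, and call
$sf(u_j)$ its \emph{strength}. Note that $u_{j-1}\notin U_{t_1}$, by
\eqref{eq_window} and the choice of $j$. It follows that the squared strength
lies between $s^2J^{2.4}/N$ and $t_1$.

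By Lemma~\ref{le_levels}, the number of sources is at most
$$
d\bigl(3N/J^3+N\Lambda^4/J^{2.4}\bigr)\le N/J^{2.3}.
$$
A vertex $v\in U_{t_1}$ is the tail of at most $q-\ch_{U_{t_1}}(v)$ sources. So
the squared strengths of all the sources sum to at most
$$
\Phi(U_{t_1})+\Lambda^4\le m+C+\Lambda^4 .
$$
For $e\in\Edir_B$ let $\omega(e)$ be zero if no source lies over $e$. Otherwise
let it be $1+C_1/\Lambda$ times the largest strength of a source over $e$,
rounded up to a power of $\rho$. Since $m\le(1+o(1))J$, the function $\omega$ is
admissible, and its mass satisfies $M\le m+o(J)$.

A good chord $e=uu'$ lies on the NB walk
$u_j,\ldots,u_0,u'_0,\ldots,u'_{j'}$ in $\psi$. Its image in $B$ is an NB walk
of length $j+j'+1$, whose value is at least $z(e)$ by \eqref{eq_a}. Let
$k(\lambda)$ be the number of good chords with $z(e)\ge\lambda$, and let
$Y\subset\psi$ be the union of their walks. Each vertex of $Y$ that is not the
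tail of a source has the edge to its parent in $Y$. Hence
$\ord(Y)\ge k(\lambda)-N/J^{2.3}$. Lemmas~\ref{le_fold} and~\ref{le_walks} now
give
$$
k(\lambda)\le(1+o(1))S(\lambda)+3N/J^{2.1}\qquad(\lambda\ge J^{1.9}/N).
$$
Also $k(\lambda)\le x$ for all $\lambda$, and $k(\lambda)=0$ for
$\lambda>J^{2.05}/N$ by \eqref{eq_z}.

Set $\overline M=M+J^{0.95}$ and $\lambda_0=\overline M\sqrt{\gamma/(2dNx)}$. By
\eqref{eq_x} we have $\lambda_0\ge J^{1.9}/N$ for large $N$. So by
Lemma~\ref{le_integral},
\begin{align*}
Z=\int_0^\infty k(\lambda)\,d\lambda
&\le\lambda_0x+(1+o(1))\frac{\gamma\overline M^2}{2dN\lambda_0}+3J^{-0.05}\\
&=(1+o(1))\,\overline M\sqrt{\frac{2\gamma x}{dN}}+o(1).
\end{align*}
The lemma follows, since $\overline M\le m+o(J)$, $m=O(J)$ and
$\sqrt{x/N}\le1/J$.
\end{proof}

\subsection{Conclusion of the Proof}

From \eqref{eq_kappa} and the value of $\gamma$ we have
$$
\bigl(2(1-s^2)s^{-1}\bigr)^2\,\frac{2\gamma}d
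=\frac{2(1-s^2)(1+s)^2}{ds^2}=\frac1{\kappa_d}.
$$
So Lemmas~\ref{le_m} and~\ref{le_Z}, together with \eqref{eq_x}, give
$$
Z\le\left(\frac{xJ^2}{\kappa_dN}\right)^{1/2}Z+o(1).
$$
By \eqref{eq_Z}, $Z$ is bounded away from zero. Hence
$\tang(B)=x\ge(\kappa_d-o(1))N/J^2$.

Finally, any subgraph of $B$ with $\mu_1>\sqrt q$ has a component that is a
tangle, and this component has order at least $\tang(B)$. Apply
Lemma~\ref{le_sparse} with $y=\min(\tang(B),\lfloor N/J^2\rfloor)$. It shows
that the subgraph has at least $(2\kappa_d-o(1))N\Lambda/J^2$ vertices.
Theorem~\ref{th_upper} supplies the matching upper bounds, and this completes
the proof of Theorem~\ref{th_lower}.\qed

\end{document}
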